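\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\vb}{\overline{v}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\st}[1]{\bigskip\noindent\textbf{#1}}
\begin{document}

\title{Nonparametric Identification and Estimation of Seller Utility from a Single Reserve Price Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether reserve prices in ascending auctions reveal the seller's utility function when no parametric family is imposed. We observe one distribution of bidder valuations and the schedule that maps the seller's own value to her reserve, with seller values reaching the top of the valuation support. We show that an infinitely differentiable utility function is identified, without analyticity or an exclusion restriction, and that no finite number of derivatives is enough. Two derivatives suffice if a binary covariate shifts the bidders' hazard rate near the top. Over Gevrey classes of order $s\geq1$, the minimax rate for estimating utility from $L$ auctions is $L^{-1/2}\exp\{(\kappa_s+o(1))(\ln\ln L)^2\}$, where $\kappa_s=\max\{(s+1)^2,2s^2\}/(8\ln2)$.
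\end{abstract}

\section{Introduction}

A seller's attitude to risk determines which reserve price and which auction format she prefers, so statements about her welfare require knowledge of her utility function. Gimenes, Qi and Srisuma (2025, GQS hereafter) show how to learn about it from ascending auctions. Winning bids give the distribution of bidder valuations. The first-order condition (FOC) for the reserve price then pins down one Arrow--Pratt parameter, such as a CRRA coefficient. A single pair of seller value and reserve price is enough for their argument. Yet their data contain a whole schedule $w\mapsto R(w)$ of such pairs. We ask whether the whole schedule reveals the whole utility function.

The FOC links marginal utility at $R(w)$ to the level of utility at $w$. It is therefore a delay differential equation, and its solution space is infinite-dimensional. This suggests a negative answer, as for risk-averse bidders in first-price auctions. The answer in fact depends on smoothness. Suppose seller values reach the highest bidder valuation $\vb$. Theorem 1 shows that utility is identified among infinitely differentiable functions. Theorem 2 shows that it is not identified among $k$ times differentiable functions for any finite $k$, and that the support condition is necessary. Theorem 1 applies at each covariate value separately, so preferences may vary freely with observed characteristics. When they do not, Theorem 3 shows that two covariate values identify a utility function with only the two derivatives that GQS assume.

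These results come from the behavior of the FOC near $\vb$, where the reserve lies about halfway between the seller's value and $\vb$. It is easy to see that the FOC determines the Taylor series of a smooth utility function at that point. This settles the analytic case, but a smooth function is not determined by its Taylor series. The main step is to prove that two different solutions of the FOC cannot agree to infinite order at $\vb$.

Identification that rests on one boundary point and on all derivatives might be expected to allow only very slow estimation. Theorem 4 shows otherwise. On Gevrey classes, which contain non-analytic functions when $s>1$, the minimax rate exceeds $L^{-1/2}$ by a factor that grows more slowly than any power of $L$, though faster than any power of $\ln L$. We find the leading constant in the logarithm of this factor. The proof uses an explicit iteration that recovers utility from observables.

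After a discussion of earlier work, Section 2 presents the model and the identification results. Section 3 treats estimation, and Section 4 lists some open questions. The Appendix contains all proofs.

\subsubsection*{Background Literature}

GQS is the closest work, and we know of no nonparametric identification result for seller utility. Recent econometric studies of reserve prices, such as Zincenko (2026) and Kim, Kim and Pal (2026), take expected revenue as the objective. The FOC of a risk-averse seller is studied by Hu, Matthews and Zou (2010) and by Sundararajan and Yan (2020), from whom we take the term virtual utility. For bidders, Guerre, Perrigne and Vuong (2009) show that one bid distribution does not identify utility, and they restore identification through exclusion restrictions. Our Theorem 3 is a seller-side counterpart of their positive result.

Recovering utility from behavior is an old problem in portfolio theory; see Dybvig and Polemarchakis (1981) and Cox, Hobson and Ob\l\'oj (2011). The idea of identifying an analytic utility function through its Taylor series at a boundary point appears in Green, Lau and Polemarchakis (1979). Khan and Tamer (2010) study the slow rates that often accompany identification at the edge of a support.

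In the theory of delay equations, solutions that decay faster than every exponential are called small. Henry (1970) and Verduyn Lunel (1986) analyze them for constant coefficients, and Cao (1990) and Cooke and Verduyn Lunel (1993) for variable coefficients. That other solutions behave like exponentials is a standard residue argument, as in Mallet-Paret (1999). We prove directly the version of these facts that we need, using a division argument in the manner of Malgrange (1956). We claim no priority for it as a statement about delay equations.

\section{Model and identification}

We use the model of GQS. One object is sold by ascending auction to $I\geq2$ bidders with independent private values. Except in Section 2.3, we fix the auction characteristics $X$ and omit them. Valuations have CDF $F$ and density $f$ on $\mathcal V=[\underline v,\vb]$, and the unit of money is chosen so that $\vb-\underline v=1$. Let $m=(1-F)/f$ and $J(v)=v-m(v)$. The seller has value $W$ and utility function $U$, with Arrow--Pratt function $A=-U''/U'$. We observe $W$, her optimal reserve $R(W)$, and the winning bid $B$. As in GQS, $B$ is the second highest valuation, whether or not it meets the reserve.

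\st{Assumption M.}

\textit{(i) $f$ is positive and continuously differentiable on $\mathcal V$, and $J'>0$ on $\mathcal V$;}

\textit{(ii) $U\in C^2(\mathcal V)$, $U'>0$, $U''\leq0$, $U(\vb)=0$ and $U'(\vb)=1$;}

\textit{(iii) the support of $W$ is $\mathcal W=[\underline w,\overline w]\subseteq\mathcal V$, with $\underline w<\overline w$.}

\bigskip

M(i) is a differentiable version of the conditions on valuations in GQS. M(ii) is their condition on utility, together with a normalization of location and scale. We call a function that satisfies M(ii) \emph{admissible}. M(iii) lets the seller's value vary across auctions. Derivatives at endpoints are one-sided.

\subsection{The reserve price schedule}

The CDF of $B$ is $G=\phi(F)$, where $\phi(a)=Ia^{I-1}-(I-1)a^I$, so $F$ is identified (Athey and Haile (2002)). By Proposition 2 of GQS, the optimal reserve $R(w)$ is the unique solution of
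\begin{equation}
U(w)=U(R(w))-m(R(w))\,U'(R(w)). \label{foc}
\end{equation}
The virtual utility $U-mU'$ has derivative $U'J'-mU''>0$. Hence $R$ is continuously differentiable with $R'>0$. Moreover, $R(w)>w$ for $w<\vb$, $R(\vb)=\vb$ and $R'(\vb)=1/2$. The data identify $R$ on $\mathcal W$. We call an admissible $\widetilde U$ \emph{observationally equivalent} to $U$ if, given $F$, it generates the same schedule on $\mathcal W$.

An example shows what can go wrong. Take CARA utility and truncated exponential valuations:
\begin{equation}
U(v)=1-e^{\vb-v},\qquad 1-F(v)=\frac{e^{\vb-v}-1}{e-1}. \label{ex}
\end{equation}
Then (\ref{foc}) reads $1-F(R(w))=(1-F(w))/2$. For this schedule, $(1-F)^\lambda$ also solves (\ref{foc}) whenever $2^\lambda=1+\lambda$. The real roots are $0$ and $1$, and they give affine transformations of $U$. There are also complex roots. Let
\[
\Lambda=\{\lambda\in\mathbb C:\ 2^\lambda=1+\lambda,\ \re\lambda>1\}.
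\]
Its first pair of elements is approximately $3.545\pm10.754i$. For this pair and small $\varepsilon$, the function $U+\varepsilon\re(1-F)^\lambda$ is admissible, has three continuous derivatives, and is observationally equivalent to $U$.

\subsection{Identification from one schedule}

Proposition 1 says that every failure of identification resembles this example.

\st{Proposition 1.} Suppose Assumption M holds with $\overline w=\vb$, and $\widetilde U$ is observationally equivalent to $U$. Then either $\widetilde U=U$ on $\mathcal W$, or there are $\lambda\in\Lambda$ and a complex $c\neq0$ such that
\begin{equation}
\widetilde U(\vb-t)-U(\vb-t)=\re(ct^\lambda)+o(t^{\re\lambda})\quad\text{as }t\downarrow0. \label{osc}
\end{equation}

The right side of (\ref{osc}) changes sign infinitely often but vanishes only to finite order. No infinitely differentiable function does both.

\st{Theorem 1.} Suppose Assumption M holds with $\overline w=\vb$, and $\widetilde U$ is observationally equivalent to $U$. If both are infinitely differentiable on $[\vb-\delta,\vb]$ for some $\delta>0$, then $\widetilde U=U$ on $\mathcal W$.

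\bigskip

No further smoothness of $F$ is needed. The next result shows that neither infinite differentiability nor the support condition can be relaxed.

\st{Theorem 2.} Suppose Assumption M holds, $f$ and $U$ are in $C^\infty(\mathcal V)$, and $U''<0$ on $\mathcal V$. Then:

(i) For every finite $k\geq2$ there is an infinite-dimensional linear space $\mathcal H\subset C^k(\mathcal V)$ with the following property. For each nonzero $H\in\mathcal H$ and all small $\varepsilon\neq0$, $U+\varepsilon H$ is admissible, has the same schedule as $U$ on all of $\mathcal V$, and differs from $U$ in every neighborhood of $\vb$.

(ii) If $\overline w<\vb$, there is an observationally equivalent $\widetilde U\in C^\infty(\mathcal V)$ that is not an affine transformation of $U$ on $[\underline w,R(\overline w)]$.

\bigskip

Strict concavity leaves room for the perturbations. It cannot simply be dropped. If $U$ is linear, then $\widetilde U\leq U$ for every admissible $\widetilde U$, which rules out (\ref{osc}).

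\subsection{Identification from two schedules}

An exclusion restriction can take the place of smoothness, even when the excluded covariate is binary.

\st{Theorem 3.} Suppose Assumption M holds at two covariate values $x_1$ and $x_2$, with the same $\mathcal V$, the same $U$, and the same $\mathcal W=[\underline w,\vb]$. Suppose also that, for some $\delta>0$, $m(\cdot|x_1)$ and $m(\cdot|x_2)$ coincide on no open subinterval of $(\vb-\delta,\vb)$. Then any admissible $\widetilde U$ that generates both schedules equals $U$ on $\mathcal W$.

\section{Estimation}

We return to a single covariate value. Theorem 2 implies that bounds on finitely many derivatives do not allow uniformly consistent estimation, so we bound all of them. Let $\|\cdot\|$ denote the sup-norm. For $s\geq1$ and $M\geq1$, let $\mathcal P_s(M)$ be the set of pairs $(F,U)$ that satisfy M(i), M(ii), $f\geq1/M$, $J'\geq1/M$, and
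\[
\max\{\|f^{(k)}\|,\|U^{(k)}\|\}\leq M^{k+1}k!^s\quad\text{for all }k\geq0.
\]

\st{Assumption S.}

\textit{(i) $(F,U)\in\mathcal P_s(M)$, where $s$, $M$ and $\mathcal V$ are known;}

\textit{(ii) $\{(B_l,W_l,R_l)\}_{l=1}^L$ are i.i.d., $B_l$ has CDF $\phi(F)$, $W_l$ is independent of $B_l$ and has a fixed density that is at least $1/M$ on $\mathcal V$, and $R_l=R(W_l)$.}

\bigskip

S(i) is a Gevrey condition. For $s=1$ it describes analytic functions. For $s>1$ it allows bump functions, so the behavior of $U$ near $\vb$ does not determine $U$ by continuation. S(ii) takes $\mathcal W=\mathcal V$. Throughout this section,
\[
\kappa_s=\frac{\max\{(s+1)^2,\,2s^2\}}{8\ln2},
\]
and $C$ is a constant that depends only on $(s,M,I)$.

\subsection{Recovering utility from the schedule}

Start from a risk-neutral seller, and repeatedly replace utility by virtual utility at the observed reserve:
\[
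U_0(w)=w-\vb,\qquad U_{j+1}(w)=U_j(R(w))-m(R(w))\,U_j'(R(w)).
\]
Each $U_j$ is an explicit function of $F$ and $R$.

\st{Proposition 2.} Suppose Assumption S(i) holds. Then $\|U_j-U\|\leq C(0.9)^j$ for all $j$.

\bigskip

The same iteration controls the effect of errors in the observables.

\st{Proposition 3.} Suppose $(F,U)$ and $(\widetilde F,\widetilde U)$ are in $\mathcal P_s(M)$, and $\|\widetilde G-G\|+\|\widetilde R-R\|\leq\epsilon\leq1/C$. Then, with $n=\lceil\ln(1/\epsilon)\rceil$,
\[
\|\widetilde U-U\|+\|\widetilde A-A\|\leq\epsilon\exp\{\kappa_s(\ln n)^2+C\ln n\ln\ln n\}.
\]

The exponent has a simple heuristic explanation. Step $j$ takes $j$ derivatives at a distance of about $2^{-j}$ from $\vb$. It multiplies an error of frequency $N$ by about $(2^{-j}N)^j$, which is at most $2^{(\log_2N)^2/4}$. A Gevrey error of size $\epsilon$ can have frequency $n^s$, and this gives the term $2s^2$ in $\kappa_s$. Near an endpoint it can oscillate faster, as a Chebyshev polynomial does. This gives the term $(s+1)^2$, which dominates when $s<1+\sqrt2$.

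\subsection{The estimator and its optimality}

Let $G_L$ be the empirical CDF of the winning bids. Among the pairs in $\mathcal P_s(M)$ that satisfy (\ref{foc}) at every $(W_l,R_l)$, let $(\widehat F,\widehat U)$ minimize $\|\phi(\widehat F)-G_L\|$. The constraint set is compact in $C^2\times C^2$ and contains the true pair, so a minimizer exists, and we take a measurable one. Let $\widehat A=-\widehat U''/\widehat U'$ and
\[
r_L=L^{-1/2}\exp\{\kappa_s(\ln\ln L)^2\}.
\]

\st{Theorem 4.} Suppose Assumption S holds. Then:

(i) As $L\to\infty$,
\[
\sup_{\mathcal P_s(M)}\Pr\left(\|\widehat U-U\|+\|\widehat A-A\|>r_L(\ln L)^{C\ln\ln\ln L}\right)\to0.
\]

(ii) If $M$ exceeds a constant that depends only on $s$, every estimator $\check U$ satisfies
\[
\liminf_{L\to\infty}\ \sup_{\mathcal P_s(M)}\Pr\left(\|\check U-U\|\geq r_L(\ln L)^{-C}\right)\geq\frac12,
\]
and the same bound holds for every estimator of $A$.

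\bigskip

Both bounds have the form $L^{-1/2}\exp\{(\kappa_s+o(1))(\ln\ln L)^2\}$. The upper bound makes little use of the fact that reserves are observed without noise. By Proposition 3, it holds for any estimator in $\mathcal P_s(M)$ whose implied $G$ and $R$ have errors of order $L^{-1/2}$ times a power of $\ln L$.

\section{Conclusion}

When seller values reach the top of the valuation support, the parametric family in GQS can be replaced by infinite differentiability. Under Gevrey bounds, the cost in the rate of convergence is smaller than any power of the sample size. When seller values stay below the top, one schedule does not identify even a smooth utility function.

Our estimator serves to establish the rate, and we have not studied its computation or finite-sample behavior. Adaptation to unknown $s$, inference, and the rate attainable under the exclusion restriction of Theorem 3 remain open.

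\section*{Appendix}

Appendix A proves the results of Section 2, and Appendix B those of Section 3. Both measure money downwards from $\vb$. For $t\in[0,1]$, let
\[
u(t)=-U(\vb-t),\quad S(t)=1-F(\vb-t),\quad \mu=S/S',\quad \rho(t)=\vb-R(\vb-t).
\]
Then $u(0)=0$, $u'(0)=1$ and $u''\geq0$. Equation (\ref{foc}) becomes $u=Tu$, where
\[
Tg=(g+\mu g')\circ\rho .
\]
We have $\mu'=1-SS''/S'^2=1+O(t)$, so $(u+\mu u')'=2+O(t)$ and $\rho'=1/2+O(t)$. Since $\rho(t)<t$ for $t>0$, there is $\bar\rho<1$ with $\rho(t)\leq\bar\rho t$. We write $\rho^j$ for the $j$-th iterate. Constants may change from line to line.

\subsection*{A. Identification}

\subsubsection*{A.1 Preliminaries}

We first make the delay constant by the linearization of Koenigs (1884). The derivative of $2^j\rho^j$ is $\prod_{i<j}2\rho'(\rho^i(t))$, and the $i$-th factor is positive and equal to $1+O(\bar\rho^{\,i}t)$. Hence $q=\lim_j2^j\rho^j$ exists in $C^1[0,1]$, and
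\[
q\circ\rho=q/2,\qquad q'>0,\qquad q'(t)=1+O(t).
\]
Given $g\in C^1(0,1]$, define $y(\xi)=S(t)g(t)$, where $q(t)=e^{-\xi}$. Let $d=\ln2$. Since $(Sg)'=S'(g+\mu g')$,
\[
2y'(\xi+d)=-\frac{q(t)S'(\rho(t))}{q'(\rho(t))}\,Tg(t).
\]
The fraction is positive and equals $S(t)(1+O(t))$. Thus $g(t)=Tg(t)$ if and only if
\begin{equation}
\mathcal Dy(\xi):=2y'(\xi+d)+y(\xi)=\beta(\xi)y(\xi), \label{dde}
\end{equation}
where $\beta$ is continuous, does not depend on $g$, and satisfies $|\beta(\xi)|\leq Ce^{-\xi}$.

For functions on $\mathbb R$, let $\|y\|_\sigma=\|e^{\sigma\xi}y\|_{L^2}$ and $\hat y(z)=\int e^{z\xi}y(\xi)d\xi$. Then $\widehat{\mathcal Dy}=D\hat y$ and $\mathcal De^{-z\xi}=D(z)e^{-z\xi}$, where
\[
D(z)=1-z2^{1-z}.
\]
The zeros of $D$ are the points $1+\lambda$ with $2^\lambda=1+\lambda$. They are simple, because $D'$ vanishes only at $1/\ln2$. They satisfy $|z|=2^{\re z-1}$, so a vertical line contains at most one conjugate pair and a vertical strip contains finitely many.

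If the line $\re z=\sigma$ contains no zero, then $|D(z)|\geq(1+|z|)/C_\sigma$ on it. For $\|\varphi\|_\sigma<\infty$, let $y=\mathcal D_\sigma^{-1}\varphi$ be the inverse transform of $\hat\varphi/D$ along this line. By Plancherel's theorem, $y$ is locally absolutely continuous, $\mathcal Dy=\varphi$ almost everywhere, and
\begin{equation}
\|y\|_\sigma+\sup_\xi e^{\sigma\xi}|y(\xi)|\leq C_\sigma\|\varphi\|_\sigma. \label{inv}
\end{equation}

\subsubsection*{A.2 Additional lemmas}

\st{Lemma A.1.} For all large $a$, there is $\lambda\in\Lambda$ with $a\leq\re\lambda\leq a+1$ and $\im\lambda\geq1$.

\st{Proof of Lemma A.1.}
Let $b(a)=(4^a-(1+a)^2)^{1/2}$ for $a>1$. Then $a+ib(a)\in\Lambda$ if and only if $b(a)\ln2-\arctan(b(a)/(1+a))$ is a multiple of $2\pi$. This expression is continuous, and its increment over $[a,a+1]$ tends to infinity, as does $b(a)$. $\blacksquare$

\bigskip

The constant in (\ref{inv}) depends on $\sigma$. The next lemma removes this dependence at the cost of one unit of weight, which the decay of $\beta$ will repay.

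\st{Lemma A.2.} There are $C$ and $\sigma_0$ with the following property. If $y\in C^1(\mathbb R)$, $\|y\|_\sigma+\|y'\|_\sigma<\infty$ for all $\sigma$, and $\mathcal Dy=0$ on $(-\infty,0)$, then $\|y\|_\sigma\leq C\|\mathcal Dy\|_{\sigma+1}$ for all $\sigma\geq\sigma_0$.

\st{Proof of Lemma A.2.}
Fix $z$ with $\re z=\sigma$. For $|\zeta|\leq1$, write $D(z+\zeta)=1-\alpha H(\zeta)$, where $\alpha=z2^{1-z}$ and $H(\zeta)=(1+\zeta/z)2^{-\zeta}$. On this disc,
\[
\re(2^{-\zeta}\ln2)\geq\tfrac12\ln2\cos(\ln2)>\tfrac14.
\]
So for large $\sigma$ we have $|H|\leq3$ and $\re(-H')\geq1/4$. The latter implies $|H(\zeta)-H(\zeta')|\geq|\zeta-\zeta'|/4$.

Let $Z=\{|\zeta|\leq1:|D(z+\zeta)|<1/200\}$. If $|\alpha|\leq1/6$, then $Z$ is empty. Otherwise its diameter is at most $24/100$. In both cases $Z$ misses either the disc $|\zeta|\leq1/4$ or the annulus $1/2\leq|\zeta|\leq1$. The entire function $\hat y(z+\cdot)$ has average $\hat y(z)$ over each of these regions. Therefore
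\[
|\hat y(z)|^2\leq C\int_{|\zeta|\leq1}|\widehat{\mathcal Dy}(z+\zeta)|^2\,d\mathrm{Area}(\zeta),
\]
with an absolute constant. Integrating over $\im z$ gives $\|y\|_\sigma^2\leq C\int_{\sigma-1}^{\sigma+1}\|\mathcal Dy\|_\tau^2d\tau$. The integrand is nondecreasing in $\tau$ because $\mathcal Dy$ is supported in $[0,\infty)$. $\blacksquare$

\subsubsection*{A.3 Proofs of results}

\st{Proof of Proposition 1.}
Let $g=u-\widetilde u$ and $\bar t=\vb-\underline w$. Then $g=Tg$ on $[0,\bar t]$ and $g=O(t^2)$. The associated $y$ satisfies (\ref{dde}) for large $\xi$, and $y=O(e^{-3\xi})$. Take a smooth $\chi$ with values in $[0,1]$ that equals $0$ on $(-\infty,d]$ and $1$ on $[1,\infty)$. For large $\xi_0$, put $\eta(\xi)=\chi(\xi)y(\xi_0+\xi)$. Then $\mathcal D\eta=\beta(\xi_0+\cdot)\eta+\varphi$, where $\varphi$ is bounded and supported in $[0,1]$. For $\sigma\geq0$ it follows that
\begin{equation}
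\|\mathcal D\eta\|_{\sigma+1}\leq Ce^{-\xi_0}\|\eta\|_\sigma+e^{\sigma+1}\sup|\varphi|, \label{gain}
\end{equation}
with $C$ independent of $\xi_0$ and $\sigma$. Let $\sigma^*=\sup\{\sigma:\|\eta\|_\sigma<\infty\}\geq3$. The equation for $\eta$ shows that $\|\eta'\|_\sigma<\infty$ for $\sigma<\sigma^*$.

Suppose $\sigma^*=\infty$. Combine Lemma A.2 with (\ref{gain}), and take $\xi_0$ large enough to absorb the first term on the right. This gives $\|\eta\|_\sigma=O(e^\sigma)$ as $\sigma\to\infty$, which forces $\eta=0$ on $(1,\infty)$. Hence $g$ vanishes near $0$. If $g=0$ on $[0,\rho(t)]$ for some $t\in(0,\bar t]$, then $g=Tg=0$ on $[0,t]$. Since $\rho^j(\bar t)\to0$, we obtain $g=0$ on $[0,\bar t]$.

Suppose $\sigma^*<\infty$. By (\ref{gain}), $\widehat{\mathcal D\eta}$ is analytic for $\re z<\sigma^*+1$ and bounded on closed strips in that region. Choose $\sigma_1<\sigma^*<\sigma_2<\sigma^*+1$ so that every zero of $D$ with $\sigma_1\leq\re z\leq\sigma_2$ has real part $\sigma^*$. We have $\eta=\mathcal D_{\sigma_1}^{-1}\mathcal D\eta$, and $\widehat{\mathcal D\eta}/D=O(1/|\im z|)$ in the strip. Moving the line of integration shows that $\eta-\mathcal D_{\sigma_2}^{-1}\mathcal D\eta$ is a linear combination of the functions $e^{-z\xi}$ over these zeros. The combination is nonzero, since otherwise $\|\eta\|_{\sigma_2}<\infty$. As $\eta$ is real, (\ref{inv}) yields
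\[
y(\xi)=\re(c\,e^{-(1+\lambda)\xi})+O(e^{-\sigma_2\xi}),
\]
with $c\neq0$, $\lambda\in\Lambda$ and $\re\lambda=\sigma^*-1$. Dividing by $S(t)=f(\vb)t(1+O(t))$ and using $e^{-\xi}=t(1+O(t))$ gives (\ref{osc}). $\blacksquare$

\st{Proof of Theorem 1.}
By Taylor's theorem, the left side of (\ref{osc}) is either $O(t^k)$ for every $k$, or asymptotic to a nonzero multiple of an integer power of $t$. Elements of $\Lambda$ are not real, so $t^{-\re\lambda}\re(ct^\lambda)$ oscillates between $-|c|$ and $|c|$. Neither case is compatible with (\ref{osc}). $\blacksquare$

\st{Proof of Theorem 2.}
Here $\rho$ is smooth, and so is $q$. Indeed, if $q\in C^k$, the first $k$ derivatives of $\rho^j=q^{-1}(2^{-j}q)$ are $O(2^{-j})$. The series $\ln q'=\sum_j\ln(2\rho'\circ\rho^j)$ then converges in $C^k$, so $q\in C^{k+1}$. It follows that $\beta$ is smooth.

Fix $\lambda\in\Lambda$ and $z=1+\lambda$. Choose $\sigma\in(\re z,\re z+1)$ whose line contains no zero of $D$. Let $\beta_0=\chi(\cdot-\xi_0)\beta$, with $\chi$ as above, so that $\|\beta_0e^{-z\xi}\|_\sigma<\infty$. For large $\xi_0$, (\ref{inv}) shows that
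\[
y_1\mapsto\mathcal D_\sigma^{-1}\big(\beta_0(e^{-z\xi}+y_1)\big)
\]
is a contraction in $\|\cdot\|_\sigma$, and that its fixed point is $O(e^{-\sigma\xi})$. The function $y=e^{-z\xi}+y_1$ solves $\mathcal Dy=\beta_0y$ on $\mathbb R$. This expresses $y'(\cdot+d)$ as a smooth multiple of $y$, so $y$ is smooth.

Thus $g_\lambda=f(\vb)y/S$ is smooth on $(0,1]$, equals $t^\lambda(1+o(1))$, and solves $g=Tg$ on some $(0,t_0]$. Replace it by $T^jg_\lambda$, where $\rho^j(1)<t_0$. This leaves it unchanged on $(0,t_0]$ and makes it a solution on all of $(0,1]$. Near $0$ we have $g_\lambda'=(g_\lambda\circ\rho^{-1}-g_\lambda)/\mu$, and induction gives $g_\lambda^{(i)}=O(t^{\re\lambda-i})$. So $g_\lambda\in C^k[0,1]$ when $\re\lambda>k$, with all derivatives up to order $k$ vanishing at $0$.

For (i), use Lemma A.1 to choose infinitely many roots with distinct real parts above $k$, and take the real span of the functions $\re g_\lambda$. A nontrivial combination $g$ has a nonzero multiple of some $\re t^\lambda$ as its leading term, so it does not vanish identically near $0$. Since $u'$ and $u''$ are positive on $[0,1]$, $u+\varepsilon g$ is admissible for small $\varepsilon$. It satisfies the FOC along $\rho$, so $\rho$ is its schedule.

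For (ii), let $t_1=\vb-\overline w>0$ and $g=\re g_\lambda$. Multiply $g$ by a smooth function that vanishes near $0$ and equals $1$ on $[\rho(t_1)/2,1]$, and add a small multiple of the product to $u$. The result is smooth and admissible, and it satisfies the FOC for $t\geq t_1$. If it were affine in $u$ on $[\rho(t_1),t_1]$, some $g_1=g-c_0-c_1u$ would vanish there. Since $g_1=Tg_1$, we have $(Sg_1)'(\rho(t))=S'(\rho(t))g_1(t)$. Hence $g_1$ vanishes on $[\rho^2(t_1),\rho(t_1)]$, and by induction on $(0,t_1]$. This contradicts $g=\re t^\lambda+o(t^{\re\lambda})$. $\blacksquare$

\st{Proof of Theorem 3.}
If the conclusion fails, Proposition 1 gives $g=u-\widetilde u=\re(ct^\lambda)+o(t^a)$, with $a=\re\lambda$. Index the two covariate values by $i$, and let $\tau_i=\rho_i^{-1}$, so that $\tau_i(t)=2t+O(t^2)$. For small $t$,
\[
g(\tau_i(t))-g(t)=\mu_i(t)g'(t),\qquad u(\tau_i(t))-u(t)=\mu_i(t)u'(t).
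\]
The first identity and $2^\lambda-1=\lambda$ give $g'(t)=\re(c\lambda t^{\lambda-1})+o(t^{a-1})$. Where $\mu_1(t)\neq\mu_2(t)$, subtracting across $i$ and applying Cauchy's mean value theorem gives
\[
\frac{g'(t)}{u'(t)}=\frac{g(\tau_1(t))-g(\tau_2(t))}{u(\tau_1(t))-u(\tau_2(t))}=\frac{g'(t^*)}{u'(t^*)},\qquad t^*=2t+O(t^2).
\]
Hence $\re(c\lambda(1-2^{\lambda-1})t^{\lambda-1})=o(t^{a-1})$ along a dense subset of $(0,\delta)$. This is impossible, because $c\neq0$ and $|2^{\lambda-1}|>1$. $\blacksquare$

\subsection*{B. Estimation}

\subsubsection*{B.1 Preliminaries}

Constants now depend only on $(s,M,I)$. Call a function \emph{Gevrey} if $\|g^{(k)}\|\leq C^{k+1}k!^s$ for all $k$. This property is preserved by sums, products, derivatives and compositions. It also passes to the reciprocal of a function bounded away from zero, and to the inverse of a function whose derivative is bounded away from zero. The new constant depends only on the bounds involved (see Komatsu (1979) and Rainer and Schindl (2016)).

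Since $(u+\mu u')'\geq1/M$, the functions $\mu$ and $\rho=(u+\mu u')^{-1}\circ u$ are Gevrey, and $\rho(t)\geq t/C$. Also $C(t-\rho)\geq u(t)-u(\rho)=\mu(\rho)u'(\rho)\geq\rho/C$, so $\bar\rho<1$ can be chosen uniformly over $\mathcal P_s(M)$. Together with $\rho(t)\leq t(1+Ct)/2$, this gives
\[
t_j:=\rho^j(t)\leq C2^{-j}.
\]

For $\mathcal E\subseteq[0,1]$, $h>0$ and $k\leq\infty$, define
\[
[g]_{\mathcal E,h,k}=\sum_{i=0}^k\frac{h^i}{i!^s}\sup_{\mathcal E}|g^{(i)}|.
\]
We write $t$ for the set $\{t\}$. By Leibniz's rule this seminorm is submultiplicative. For positive integers $i_1,\dots,i_j$ with sum $i$, we have $j!\,i_1!\cdots i_j!\leq i!$. Fa\`a di Bruno's formula therefore gives $[g\circ\rho]_{\mathcal E,h,k}\leq[g]_{\rho(\mathcal E),h',k}$ with $h'=\sum_{i\geq1}h^i\sup_{\mathcal E}|\rho^{(i)}|/i!^s$. In particular, for $h$ below a small constant $h_0\leq1$,
\begin{equation}
[g\circ\rho]_{\mathcal E,h,k}\leq[g]_{\rho(\mathcal E),h',k}\quad\text{whenever }h'\geq h\sup_{\mathcal E}\rho'+Ch^2. \label{comp}
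\end{equation}

\subsubsection*{B.2 Additional lemmas}

\st{Lemma B.1.} Let $g$ be Gevrey on $[0,1]$, let $n\geq2$ be an integer, and put $\Delta=\|g\|+e^{-n}$. Then:

(i) $\|g^{(k)}\|\leq C\Delta(Cn^{s+1})^k$ for $k\leq n$;

(ii) $t^k|g^{(k)}(t)|\leq C^{k+1}\Delta\,k!\max\{tn^s,(tn^{s+1})^{1/2}\}^k$ for $k\leq n$ and $0<t\leq\bar\rho$;

(iii) if $t^I(1-t)^I|g(t)|\leq Ce^{-n}$ for all $t$, then $\|g\|\leq n^Ce^{-n}$.

\st{Proof of Lemma B.1.}
Let $\ell=cn^{1-s}$ for a small constant $c\leq1-\bar\rho$, and let $[t_-,t_+]=[t-\ell,t+\ell]\cap[0,1]$. Let $p$ be the Taylor polynomial of $g$ at $t$ of degree $n$. On $[t_-,t_+]$ we have $|g-p|\leq C^{n+2}(n+1)!^{s-1}\ell^{n+1}\leq Ce^{-n}$, so $|p|\leq C\Delta$. The inequalities of Markov and Bernstein for higher derivatives of a polynomial give, respectively,
\[
|p^{(k)}(t)|\leq C\Delta\left(\frac{2n^2}{t_+-t_-}\right)^k,\qquad |p^{(k)}(t)|\leq C\Delta\left(\frac{kn^2}{(t-t_-)(t_+-t)}\right)^{k/2}.
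\]
Since $g^{(k)}(t)=p^{(k)}(t)$ and $t_+-t_-\geq\ell$, the first gives (i). The second gives (ii), because $(t-t_-)(t_+-t)=\ell\min\{t,\ell\}$ and $k^{k/2}\leq k!$.

For (iii), part (i) gives $\|g'\|\leq C_1\Delta n^{s+1}$ with $C_1\geq1$. Put $\delta=1/(2C_1n^{s+1})$. Every point is within $\delta$ of $[\delta,1-\delta]$, so $\|g\|\leq C\delta^{-2I}e^{-n}+\Delta/2$. Rearranging completes the proof. $\blacksquare$

\st{Lemma B.2.} For small enough constants $\delta_0\leq1$ and $h_0$, let $h\leq h_0$ and $\langle g\rangle_h=[g]_{[0,\delta_0h],h,\infty}$. If $g$ is smooth and $g(0)=g'(0)=0$, then the same is true of $Tg$, and $\langle Tg\rangle_h\leq0.9\langle g\rangle_h$.

\st{Proof of Lemma B.2.}
The first claim follows from $Tg(0)=g(0)$ and $(Tg)'(0)=g'(0)$. Let $\mathcal E=[0,\delta_0h]$, $\theta=0.51$ and $\alpha_i=h^i\sup_{\mathcal E}|g^{(i)}|/i!^s$. Abbreviate $[\cdot]_{\mathcal E,\theta h,\infty}$ to $[\cdot]$. Then $[\mu-t]\leq Ch^2$ and
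\[
[g']=h^{-1}\sum_i\theta^i(i+1)^s\alpha_{i+1}\leq Ch^{-1}\langle g\rangle_h.
\]
We have $\rho(\mathcal E)\subseteq\mathcal E$, and (\ref{comp}) applies with $h'=\theta h$. Since $(g+tg')^{(i)}=(i+1)g^{(i)}+tg^{(i+1)}$,
\[
\langle Tg\rangle_h\leq[g+tg']+[\mu-t][g']\leq\sum_i(i+1)\theta^i\alpha_i+C(\delta_0+h)\langle g\rangle_h.
\]
For $i\geq2$ we have $(i+1)\theta^i<0.8$. Also $\alpha_0+\alpha_1\leq C\delta_0\alpha_2$, because $g(0)=g'(0)=0$. The right side is therefore at most $(0.8+C\delta_0+Ch)\langle g\rangle_h$. $\blacksquare$

\st{Lemma B.3.} For smooth $g$, $t\in(0,1]$ and $j\geq1$, $|T^jg(t)|\leq C^jj!^s[g]_{t_j,t_j,j}$.

\st{Proof of Lemma B.3.}
Let $h^{(i)}=\theta_it_i$, where $\theta_{i+1}=\theta_i(1+C_1t_i)$. Since $\sum_it_i\leq C$, for any constant $C_1$ we can choose a constant $\theta_0>0$ so that all $\theta_i\leq h_0$. We have $t_i\rho'(t_i)\leq t_{i+1}+Ct_i^2$ and $t_{i+1}\geq t_i/C$. So for large $C_1$, (\ref{comp}) applies at the point $t_i$ with $h=h^{(i)}$ and $h'=h^{(i+1)}$. For $h\leq h_0x$ we also have $[\mu]_{x,h,i}\leq Cx$ and $[g']_{x,h,i}\leq(i+1)^sh^{-1}[g]_{x,h,i+1}$. As $t_{i+1}/h^{(i+1)}\leq1/\theta_0$, these bounds give
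\[
[Tg]_{t_i,h^{(i)},i}\leq[g+\mu g']_{t_{i+1},h^{(i+1)},i}\leq C(i+1)^s[g]_{t_{i+1},h^{(i+1)},i+1}.
\]
Apply this to $T^{j-i-1}g$ for $i=0,\dots,j-1$, and use $h^{(j)}\leq t_j$. $\blacksquare$

\bigskip

The last lemma supplies the perturbation for the lower bound. It is a version of the power $x^\lambda$ from Section 2.1, smoothed near $x=0$.

\st{Lemma B.4.} For each large $n$ there is a real smooth function $p$ on $[0,4]$, with $p(0)=p'(0)=0$, such that:

(i) $\sup_k\|p^{(k)}\|/k!^s\to0$ as $n\to\infty$;

(ii) $Q(x)=p(2x)-p(x)-xp'(x)$ satisfies $|Q''|\leq n^Ce^{-n}$ on $[0,2]$;

(iii) $p(1)\geq n^{-C}e^{-n}\exp\{\kappa_s(\ln n)^2\}$.

\st{Proof of Lemma B.4.}
Choose $\nu\in\{1/2,1\}$ so that $\gamma=s-1+1/\nu$ satisfies $\nu\gamma^2/(4\ln2)=\kappa_s$. The function $\Phi(x)=\cos(x^\nu)=\sum_k\Phi_kx^k$ is entire, and $|\Phi^{(k)}|\leq k!^{1-1/\nu}$ on $[0,\infty)$. For $\nu=1/2$, this bound follows from the identity
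\[
\Phi^{(k)}(x)=\frac{(-1)^k}{2^{2k-1}(k-1)!}\int_0^1(1-y^2)^{k-1}\cos(y\sqrt x)\,dy,\qquad k\geq1,
\]
which is proved by induction and integration by parts.

Let $N=(n/(2\gamma))^\gamma$. By Lemma A.1, choose $\lambda\in\Lambda$ with $\im\lambda\geq1$ and $a=\re\lambda=\frac\nu2\log_2N+O(1)$. Define
\[
\Psi(x)=\sum_k\frac{\Phi_kx^k}{k-\lambda},\qquad p(x)=e^{-n}\re\big\{\omega\big(\Psi(Nx)-\Psi(0)-\Psi'(0)Nx\big)\big\},
\]
where $|\omega|=1$ and $\omega\Psi(N)=|\Psi(N)|$. Note that $x\Psi'-\lambda\Psi=\Phi$, or equivalently $(x^{-\lambda}\Psi)'=x^{-\lambda-1}\Phi$. Also $|\Psi^{(k)}(0)|\leq1$ for all $k$.

For (i), let $k_0=\lceil a\rceil+1$. If $k\geq k_0$, termwise integration gives $\Psi^{(k)}(x)=\int_0^1y^{k-\lambda-1}\Phi^{(k)}(xy)dy$. So $|\Psi^{(k)}|\leq k!^{1-1/\nu}$ on $[0,\infty)$, and
\[
\|p^{(k)}\|/k!^s\leq e^{-n}\big((n/(2\gamma))^k/k!\big)^\gamma\leq e^{-n/2}.
\]
If $k<k_0$, Taylor's theorem gives $|\Psi^{(k)}(x)|\leq e(1+x)^{k_0}$, so $\|p^{(k)}\|\leq\exp\{-n+C(\ln n)^2\}$.

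For (ii), the identity $1+\lambda=2^\lambda$ gives
\[
\Psi(2x)-\Psi(x)-x\Psi'(x)=\Psi(2x)-2^\lambda\Psi(x)-\Phi(x)=2^\lambda\int_1^2y^{-\lambda-1}\Phi(xy)dy-\Phi(x).
\]
Affine terms do not contribute to $Q$. Hence $|Q''|\leq e^{-n}N^2(2^a+1)\leq n^Ce^{-n}$.

For (iii), integrating $(x^{-\lambda}\Psi)'$ gives
\[
\Psi(N)=\Xi(\lambda)N^\lambda-N^\lambda\int_N^\infty y^{-\lambda-1}\Phi(y)dy,\qquad \Xi(\lambda)=\sum_k\frac{\Phi_k}{k-\lambda}+\int_1^\infty y^{-\lambda-1}\Phi(y)dy,
\]
so $|\Psi(N)-\Xi(\lambda)N^\lambda|\leq1$. Viewed as a function of $\lambda$, with an improper integral, $\Xi$ is meromorphic for $\re\lambda>-\nu$. For $-\nu<\re\lambda<0$ it equals $\int_0^\infty y^{-\lambda-1}\cos(y^\nu)dy$. Put $\zeta=\lambda/\nu$. The Mellin transform of the cosine, analytic continuation and the reflection formula give
\[
\Xi(\lambda)=\nu^{-1}\Gamma(-\zeta)\cos(\pi\zeta/2)=\frac{-\pi}{2\nu\sin(\pi\zeta/2)\Gamma(1+\zeta)}.
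\]
We have $|\sin(\pi\zeta/2)|\leq e^{\pi\im\zeta/2}$. Using the recursion for $\Gamma$ to reach real part in $[0,1)$, and then Stirling's formula, gives $|\Gamma(1+\zeta)|\leq C|\zeta|^{\re\zeta+2}e^{-\pi\im\zeta/2}$. Finally $|\zeta|\leq C2^a$, since $|1+\lambda|=2^a$. Thus
\[
\log_2|\Xi(\lambda)N^\lambda|\geq a\log_2N-\frac{a^2}{\nu}-Ca\geq\frac{\nu\gamma^2}{4}(\log_2n)^2-C\ln n.
\]
The affine correction in $e^np(1)$ is at most $1+N$, and (iii) follows. $\blacksquare$

\subsubsection*{B.3 Proofs of results}

\st{Proof of Proposition 2.}
Let $g(t)=t-u(t)$, so that $\|U_j-U\|=\|T^jg\|$. Fix a constant $h\leq h_0$ with $\langle g\rangle_h\leq C$, and a constant $K$ with $\rho^K(1)\leq\delta_0h$. Lemmas B.3 and B.2 give $\|T^{K+j}g\|\leq C\langle T^jg\rangle_h\leq C(0.9)^j$. The first $K$ iterates are bounded by a constant. $\blacksquare$

\st{Proof of Proposition 3.}
Both $S(t)$ and $\widetilde S(t)$ lie in $[t/M,1-(1-t)/M]$, and $\phi'(a)=I(I-1)a^{I-2}(1-a)$. Hence $t^I(1-t)^I|\widetilde S-S|\leq C\epsilon\leq Ce^{-n}$. Parts (iii) and (i) of Lemma B.1 bound $\widetilde S-S$ and its derivative, and so $\|\widetilde\mu-\mu\|\leq\epsilon n^C$.

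Let $\widetilde T$ be the operator associated with $(\widetilde F,\widetilde U)$, and put
\[
g=\widetilde u-u,\qquad \psi=g-Tg=\widetilde T\widetilde u-T\widetilde u.
\]
Both functions are Gevrey, and $\Delta=\|\psi\|+e^{-n}\leq\epsilon n^C$.

We first bound $g$ near $0$. Take $h=cn^{-s-1}$ for a small constant $c$. Using Lemma B.1(i) for orders up to $n$ and the Gevrey bound beyond, we obtain
\[
\langle\psi\rangle_h\leq C\Delta\sum_{k\leq n}2^{-k}+C\sum_{k>n}(Ch)^k\leq C\Delta.
\]
Since $\langle g\rangle_h<\infty$ and $g=Tg+\psi$, Lemma B.2 gives $\langle g\rangle_h\leq10\langle\psi\rangle_h\leq C\Delta$.

Next choose $K\leq C\ln n$ with $\rho^K(1)\leq\delta_0h$. For small $\epsilon$ we have $K\leq n$. Write
\[
g=\sum_{j<K}T^j\psi+T^Kg.
\]
By Lemma B.3, $\|T^Kg\|\leq C^KK!^s\langle g\rangle_h$. For $1\leq j<K$, Lemmas B.3 and B.1(ii) and the bound $t_j\leq C2^{-j}$ give
\[
\|T^j\psi\|\leq C^jj!^s\Delta\max\{1,\ 2^{-j}n^s,\ (2^{-j}n^{s+1})^{1/2}\}^j.
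\]
With $b=\log_2n$, the base-2 logarithm of the last factor is
\[
\max\left\{0,\ j(sb-j),\ \frac{j((s+1)b-j)}{2}\right\}\leq\max\left\{\frac{s^2}{4},\frac{(s+1)^2}{8}\right\}b^2.
\]
That factor is thus at most $\exp\{\kappa_s(\ln n)^2\}$. Since $KC^KK!^sn^C\leq\exp\{C\ln n\ln\ln n\}$, the bound on $\|g\|$ follows. Lemma B.1(i) extends it to $g'$ and $g''$ at the cost of a factor $n^C$. This bounds $\widetilde A-A$, because $u',\widetilde u'\geq1$. $\blacksquare$

\st{Proof of Theorem 4.}
For (i), the true pair is feasible, so $\|\phi(\widehat F)-G\|\leq2\|G_L-G\|$. This is $O_p(L^{-1/2})$ uniformly, by the Dvoretzky--Kiefer--Wolfowitz inequality. The schedules $\widehat R$ and $R$ are uniformly Lipschitz and agree at every $W_l$. The largest gap that the $W_l$ leave in $\mathcal V$ is $O_p(\ln L/L)$. So, with probability tending to one uniformly, Proposition 3 applies with $\epsilon=L^{-1/2}\ln L$. Here $\ln n=\ln\ln L+O(1)$, and (i) follows.

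For (ii), take $(F,U)$ from (\ref{ex}). Then $u=q=e^t-1$, $S=q/(e-1)$ and $q\circ\rho=q/2$. With $p$ and $Q$ from Lemma B.4, define a second pair by
\[
\widetilde u=q+p(q),\qquad \widetilde S=S\exp\left\{\int_q^{e-1}\frac{Q(x)/x^2}{1+p'(x)+Q(x)/x}\,dx\right\}.
\]
Since $Q(0)=Q'(0)=0$, we have $Q(x)/x^2=\int_0^1(1-y)Q''(xy)dy$. By Lemma B.4(i), $\widetilde u$ and $\widetilde S$ are therefore Gevrey with a constant that depends only on $s$, and they converge to $u$ and $S$ in $C^2$. They satisfy $\widetilde u(0)=\widetilde S(0)=0$ and $\widetilde u'(0)=\widetilde S(1)=1$. In (\ref{ex}), the functions $u''$, $S'$ and $J'=1+e^{-t}$ are strictly positive. Hence both pairs lie in $\mathcal P_s(M)$ for all large $n$, once $M$ exceeds a constant that depends only on $s$.

The two pairs have the same schedule. Indeed,
\[
\frac{\widetilde S'}{\widetilde S}=\frac{q'}{q}\,\frac{1+p'(q)}{1+p'(q)+Q(q)/q},
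\]
so that
\[
\widetilde u+\widetilde\mu\widetilde u'=2q+p(q)+qp'(q)+Q(q)=2q+p(2q).
\]
At $\rho(t)$, the right side equals $\widetilde u(t)$. Thus $(W_l,R_l)$ has the same law under both pairs, and it is independent of $B_l$.

By Lemma B.4(ii), $\widetilde f/f=1+O(n^Ce^{-n})$ uniformly. The same then holds for $\widetilde F/F$ and $(1-\widetilde F)/(1-F)$, and so for the ratio of the winning bid densities $I(I-1)F^{I-2}(1-F)f$. Take $n=\lceil\frac12\ln L+(C+1)\ln\ln L\rceil$. The $\chi^2$-divergence for one auction is $o(1/L)$, so the total variation distance between the two sample laws tends to zero.

By Lemma B.4(iii), $\|\widetilde U-U\|\geq p(1)\geq2r_L(\ln L)^{-C}$ for a larger $C$. Le Cam's two-point bound (Tsybakov (2009), Theorem 2.2) gives the claim for $U$. Finally, $U'(v)=\exp\int_v^{\vb}A$ implies $\|\widetilde U-U\|\leq C\|\widetilde A-A\|$, so the same two pairs give the claim for $A$. $\blacksquare$

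\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athey, S. and P. Haile (2002). Identification of standard auction models. \emph{Econometrica} 70.

Cao, Y. (1990). The discrete Lyapunov function for scalar differential delay equations. \emph{Journal of Differential Equations} 87.

Cooke, K. and S. Verduyn Lunel (1993). Distributional and small solutions for linear time-dependent delay equations. \emph{Differential and Integral Equations} 6.

Cox, A., D. Hobson and J. Ob\l\'oj (2011). Utility theory front to back: inferring utility from agents' choices. arXiv:1101.3572.

Dybvig, P. and H. Polemarchakis (1981). Recovering cardinal utility. \emph{Review of Economic Studies} 48.

Gimenes, N., T. Qi and S. Srisuma (2025). Identification and estimation of seller risk aversion in ascending auctions. arXiv:2509.19945, version of February 2026.

Green, J., L. Lau and H. Polemarchakis (1979). Identifiability of the von Neumann--Morgenstern utility function from asset demands. In \emph{General Equilibrium, Growth and Trade}. Academic Press.

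Guerre, E., I. Perrigne and Q. Vuong (2009). Nonparametric identification of risk aversion in first-price auctions under exclusion restrictions. \emph{Econometrica} 77.

Henry, D. (1970). Small solutions of linear autonomous functional differential equations. \emph{Journal of Differential Equations} 8.

Hu, A., S. Matthews and L. Zou (2010). Risk aversion and optimal reserve prices in first- and second-price auctions. \emph{Journal of Economic Theory} 145.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.

Kim, D., K. Kim and P. Pal (2026). Partial identification of the valuation distribution in sequential English auctions. arXiv:2605.14400.

Koenigs, G. (1884). Recherches sur les int\'egrales de certaines \'equations fonctionnelles. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure} 1.

Komatsu, H. (1979). The implicit function theorem for ultradifferentiable mappings. \emph{Proceedings of the Japan Academy, Series A} 55.

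Malgrange, B. (1956). Existence et approximation des solutions des \'equations aux d\'eriv\'ees partielles et des \'equations de convolution. \emph{Annales de l'Institut Fourier} 6.

Mallet-Paret, J. (1999). The Fredholm alternative for functional differential equations of mixed type. \emph{Journal of Dynamics and Differential Equations} 11.

Rainer, A. and G. Schindl (2016). Equivalence of stability properties for ultradifferentiable function classes. \emph{RACSAM} 110.

Sundararajan, M. and Q. Yan (2020). Robust mechanisms for risk-averse sellers. \emph{Games and Economic Behavior} 124.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Verduyn Lunel, S. (1986). A sharp version of Henry's theorem on small solutions. \emph{Journal of Differential Equations} 62.

Zincenko, F. (2026). Counterfactual revenues in ascending auctions: estimation and inference. arXiv:2611.35433.

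\endgroup
\end{document}
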